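# A Module Theorem without Joinability for the General Theory of Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The module theorem by Babb and Lee obtains the stable models of a join of first-order modules from the stable models of its components. It applies only to joinable modules, which have no common outputs and no positive recursion between them. We remove the joinability condition. Each module is conjoined with a sentence that is independent of its rules and that reads a shared Boolean circuit, called a contract, whose gates form a second sort. An interpretation is a stable model of the composition of finitely many arbitrary modules iff, for some contract, it extends to a stable model of each extended module. The earlier theorem is the case of an empty interface. Using Lusin separation, we show that over a countably infinite universe the contract can be given by one additional binary predicate, with no second sort. Finitely many unary predicates cannot take its place, and over finite universes no finite set of additional predicates works for all modules with a given unary interface.

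## 1 Introduction

The module theorem (Oikarinen and Janhunen 2008; Janhunen et al. 2009) describes the answer sets of a program as the unions of compatible answer sets of its modules. Babb and Lee (2012) lifted it to first-order formulas with the help of the symmetric splitting theorem (Ferraris et al. 2009). Their modules must be *joinable*: the outputs are disjoint, no positive cycle passes through both modules, and a rule with an output of one module in its head belongs to that module.

Later work refined the dependency graph behind this condition. Harrison and Lifschitz (2016) split infinitary formulas at the level of ground atoms. Fandinno and Lierler (2023) take arguments and context into account, and their theorem underlies the parametric modules of Fandinno et al. (2026). All of these results exclude cycles that cross the split. Such restrictions have been lifted for ground programs: Moura and Damásio (2014; 2015) allow common outputs and cyclic dependencies, and Ji et al. (2015) split a program at any set of atoms by introducing new atoms. Some additional information is unavoidable, because the stable models of two modules do not determine those of their union (Moura and Damásio 2014).

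In this paper we prove a module theorem for any finite number of first-order modules, over any universe, with no joinability condition. The additional information is a *contract*. It is a circuit that assigns each set of interface atoms to a module, and that module must show that the set is not unfounded. The modules are not rewritten. Each is conjoined with a fixed *stub*, which mentions none of its private symbols.

The main difficulty is the size of the contract. A countably infinite set of atoms has uncountably many subsets, and compactness is not available for formulas with arbitrary quantifiers. We show that over a countable universe a countable contract is nevertheless enough. Consequently, over countably infinite universes, such as infinite Herbrand universes of finite signatures, arbitrary modules can be composed through a single additional binary predicate.

The paper proceeds as follows. Section 2 reviews stable models and the theorem by Babb and Lee. Section 3 extends splitting to arbitrary modules, and Section 4 presents the new module theorem. Section 5 gives examples. Section 6 shows that several features of the construction cannot be avoided. Proofs are in Appendix A.

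## 2 Preliminaries

### *2.1 Review: Stable Models and Unfounded Sets*

We follow Ferraris et al. (2011). Formulas are built with $\bot,\wedge,\vee,\to,\forall,\exists$, and $\neg F$ abbreviates $F\to\bot$. For a list $\mathbf p$ of predicate constants and a matching list $\mathbf u$ of predicate variables, $\mathrm{SM}[F;\mathbf p]$ is
$$F\wedge\neg\exists\mathbf u\,((\mathbf u<\mathbf p)\wedge F^*(\mathbf u)).$$
Here $\mathbf u<\mathbf p$ says that each $u_i$ is contained in $p_i$, at least one of them properly. The operation $*$ replaces $p_i(\mathbf t)$ with $u_i(\mathbf t)$, fixes the other atomic formulas, commutes with $\wedge,\vee,\forall,\exists$, and turns $G\to H$ into $(G^*\to H^*)\wedge(G\to H)$. We identify lists with sets. Everything in Sections 2 and 3 applies to many-sorted signatures as well.

For an interpretation $I$, let $At_I(\mathbf p)$ be the set of *atoms* $p(\mathbf d)$ such that $p\in\mathbf p$ and $\mathbf d\in p^I$. A set $X\subseteq At_I(\mathbf p)$ is *unfounded* for $F$ if $F^*(\mathbf u)$ holds in $I$ when $\mathbf u$ denotes the extents of $\mathbf p$ with $X$ removed (cf. Leone et al. 1997; Lee and Meng 2011). This property of $X$ is unaffected by enlarging $\mathbf p$. Thus $I\models\mathrm{SM}[F;\mathbf p]$ iff $I\models F$ and no nonempty subset of $At_I(\mathbf p)$ is unfounded for $F$.

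### *2.2 Review: Module Theorem by Babb and Lee*

An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications, and *strictly positive* if it lies in none. A formula is *negative* on $\mathbf p$ if no member of $\mathbf p$ occurs in it strictly positively. The *rules* of $F$ are its strictly positive implications.

The graph $\mathrm{DG}[F;\mathbf p]$ has vertex set $\mathbf p$. It has an edge from $p$ to $q$ if, for some rule $G\to H$ of $F$, $p$ occurs strictly positively in $H$, and $q$ has a positive occurrence in $G$ outside all subformulas of $G$ that are negative on $\mathbf p$.

We write $pr(F)$ for the predicate constants of $F$ and $\mathbf c(F)$ for all its constants. A *module* is a triple $\mathbf F=(F,\mathcal I,\mathcal O)$, where $F$ is a sentence and the *inputs* $\mathcal I$ and *outputs* $\mathcal O$ are disjoint finite sets of predicate constants that together contain $pr(F)$. The expression $\mathrm{SM}[\mathbf F]$ stands for $\mathrm{SM}[F;\mathcal O]$.

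Modules $\mathbf F_i=(G_i\wedge H,\mathcal I_i,\mathcal O_i)$, $i=1,2$, are *joinable* if

- $\mathcal O_1\cap\mathcal O_2=\emptyset$,
- every strongly connected component of $\mathrm{DG}[G_1\wedge G_2\wedge H;\mathcal O_1\cup\mathcal O_2]$ lies within $\mathcal O_1$ or within $\mathcal O_2$, and
- $G_1$ is negative on $\mathcal O_2$, and $G_2$ is negative on $\mathcal O_1$.

Their *join* $\mathbf F_1\sqcup\mathbf F_2$ has the sentence $G_1\wedge G_2\wedge H$, the outputs $\mathcal O_1\cup\mathcal O_2$, and the remaining members of $\mathcal I_1\cup\mathcal I_2$ as inputs.

A *$\mathbf c$-partial interpretation* interprets only the constants in $\mathbf c$. Partial interpretations are *compatible* if they have the same universe and agree on their common constants, in which case they have a union.

*Theorem 1* (*Babb and Lee 2012, Theorem 4*)
Let $\mathbf F_i=(F_i,\mathcal I_i,\mathcal O_i)$, $i=1,2$, be joinable, and let $I_i$ be compatible $\mathbf c_i$-partial interpretations with $\mathbf c_i\supseteq\mathbf c(F_i)\cup\mathcal O_i$. Then $I_1\cup I_2\models\mathrm{SM}[\mathbf F_1\sqcup\mathbf F_2]$ iff $I_i\models\mathrm{SM}[\mathbf F_i]$ for $i=1,2$.

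## 3 A Splitting Theorem for Arbitrary Modules

Let $\mathbf F_i=(F_i,\mathcal I_i,\mathcal O_i)$, $1\le i\le n$, be any modules, where $n\geq2$, and let $\mathcal O=\bigcup_i\mathcal O_i$. Their *composition* is
$$\mathbf F_1\oplus\dots\oplus\mathbf F_n=\Big(F_1\wedge\dots\wedge F_n,\ \ \big(\textstyle\bigcup_i\mathcal I_i\big)\setminus\mathcal O,\ \ \mathcal O\Big).$$
For two joinable modules it differs from the join only by a repeated conjunct, so the two have the same stable models.

A member of $\mathcal O$ is *shared* if it belongs to $pr(F_i)\cup\mathcal O_i$ for at least two values of $i$. By a *component* we mean a strongly connected component of $\mathrm{DG}[F_1\wedge\dots\wedge F_n;\mathcal O]$. A component $K$ is *owned* by $\mathbf F_i$ if $K\subseteq\mathcal O_i$ and, for every $j\ne i$,

- $K\cap\mathcal O_j=\emptyset$, and
- each conjunctive term of $F_j$ is negative on $K$ or is also a conjunctive term of $F_i$.

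*Definition 1* (*Interface*)
A set $\mathbf s\subseteq\mathcal O$ is an *interface* for $\mathbf F_1,\dots,\mathbf F_n$ if every component $K$ satisfies at least one of the following conditions:

(α) $K$ is owned by some module and is disjoint from $\mathbf s$;

(β) all shared members of $K$ belong to $\mathbf s$.

An interface always exists, since any subset of $\mathcal O$ that contains the shared predicates is one. Condition (α) lets us leave out the components on which the modules already behave like joinable ones. In particular, $\emptyset$ is an interface for any two joinable modules.

*Definition 2* (*Trace*)
The *trace* of a set $X$ of atoms is $X\cap At_I(\mathbf s)$. By $\mathcal T_I(\mathbf F_i)$ we denote the family of nonempty traces of the sets $X\subseteq At_I(\mathcal O_i\cup\mathbf s)$ that are unfounded for $F_i$.

This family depends only on how $I$ interprets $\mathbf c(F_i)\cup\mathcal O_i\cup\mathbf s$.

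*Theorem 2* (*Splitting along an Interface*)
Let $\mathbf s$ be an interface for $\mathbf F_1,\dots,\mathbf F_n$. Then $I\models\mathrm{SM}[\mathbf F_1\oplus\dots\oplus\mathbf F_n]$ iff

(a) $I\models\mathrm{SM}[F_i;\mathcal O_i\setminus\mathbf s]$ for every $i$, and

(b) $\mathcal T_I(\mathbf F_1)\cap\dots\cap\mathcal T_I(\mathbf F_n)=\emptyset$.

Condition (b) still refers to all modules at once. The next section divides it into stable model conditions on the individual modules.

## 4 Module Theorem without Joinability

### *4.1 Contracts*

Fix $\mathbf s$ and $n$. We add a sort of *gates*, with variables $g,h$, and the new predicate constants
$$\mathit{wire}(g,h),\qquad \mathit{in}_p(g,\mathbf x)\quad(p\in\mathbf s),\qquad \mathit{root}_i(g)\quad(1\le i<n),\tag{1}$$
where the length of $\mathbf x$ is the arity of $p$.

*Definition 3* (*Contract*)
A *contract* over a universe consists of a nonempty set of gates and an interpretation of (1). The *input gates* of $g$ are the gates $h$ with $\mathit{wire}(g,h)$. Its *input atoms* are the expressions $p(\mathbf d)$ with $\mathit{in}_p(g,\mathbf d)$. The contract is *well-founded* if $\mathit{wire}$ has no infinite walk.

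All gates are NOR gates. Given $Y\subseteq At_I(\mathbf s)$, a gate of a well-founded contract is *true on $Y$* if none of its input atoms belongs to $Y$ and none of its input gates is true on $Y$. The next definition also applies to contracts that are not well-founded, so that no module has to check well-foundedness.

*Definition 4* (*Charging*)
A *labelling* for $Y$ is a pair $(\mathit{On},\mathit{Off})$ of sets of gates, not necessarily disjoint, such that

- each gate in $\mathit{On}$ has all its input gates in $\mathit{Off}$ and no input atom in $Y$, and
- each gate in $\mathit{Off}$ has an input gate in $\mathit{On}$ or an input atom in $Y$.

The set $Y$ is *charged to module $i<n$* if some labelling has $\mathit{root}_i\cap\mathit{On}\neq\emptyset$. It is *charged to module $n$* if some labelling has $\mathit{root}_1\cup\dots\cup\mathit{root}_{n-1}\subseteq\mathit{Off}$.

*Lemma 1*
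Every contract charges every $Y$ to at least one module. A well-founded contract charges $Y$ to module $i<n$ iff some gate in $\mathit{root}_i$ is true on $Y$, and to module $n$ iff it charges $Y$ to no other module.

### *4.2 Stubs*

For each $p\in\mathbf s$ take a new predicate constant $p^-$ of the same arity, and read $p^-(\mathbf d)$ as "$p(\mathbf d)\in Y$". With two new unary predicates $\mathit{on}$ and $\mathit{off}$, labellings are described by the sentence $\mathit{Lab}$:
$$\begin{aligned}
&\forall g\Big(\mathit{on}(g)\to\forall h(\mathit{wire}(g,h)\to\mathit{off}(h))\wedge\bigwedge_{p\in\mathbf s}\forall\mathbf x(\mathit{in}_p(g,\mathbf x)\to\neg p^-(\mathbf x))\Big)\\
\wedge\ &\forall g\Big(\mathit{off}(g)\to\exists h(\mathit{wire}(g,h)\wedge\mathit{on}(h))\vee\bigvee_{p\in\mathbf s}\exists\mathbf x(\mathit{in}_p(g,\mathbf x)\wedge p^-(\mathbf x))\Big).
\end{aligned}$$
Define
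$$\varphi_i=\mathit{Lab}\wedge\exists g(\mathit{root}_i(g)\wedge\mathit{on}(g))\quad(i<n),\qquad
\varphi_n=\mathit{Lab}\wedge\bigwedge_{j<n}\forall g(\mathit{root}_j(g)\to\mathit{off}(g)).$$
Then $Y$ is charged to module $i$ iff $\varphi_i$ holds for some extents of $\mathit{on}$ and $\mathit{off}$.

We turn such a condition into a condition on unfounded sets by combining saturation (Eiter and Gottlob 1995) with Friedman's translation (Friedman 1978). Let $\varphi$ be a sentence that contains no member of $\mathbf s$. Let $\mathbf v$ be a list of its predicate constants other than the $p^-$, and let $w$ be a new propositional constant. The sentence $\varphi^w$ is obtained from $\varphi$ by simultaneously replacing

- each $p^-(\mathbf t)$ with $(\neg\neg p(\mathbf t)\wedge(p(\mathbf t)\to w))\vee w$, and
- each other atomic formula $A$, including $\bot$, with $A\vee w$.

With $\mathit{Ch}=\bigwedge_{p\in\mathbf s}\forall\mathbf x(p(\mathbf x)\vee\neg p(\mathbf x))$, the module $\mathbf{Sat}[\varphi;\mathbf v]$ has the sentence
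$$(\mathit{Ch}\to w)\ \wedge\ \Big(w\to\mathit{Ch}\wedge\bigwedge_{v\in\mathbf v}\forall\mathbf x\,v(\mathbf x)\Big)\ \wedge\ \varphi^w.\tag{2}$$
Its outputs are $\mathbf s\cup\mathbf v\cup\{w\}$, and its other predicates are inputs. An interpretation is *saturated* if $w$ and all members of $\mathbf v$ are identically true in it.

*Definition 5* (*Stub*)
The *$i$-th stub* is the module $\mathbf S_i=\mathbf{Sat}[\varphi_i;\mathit{on},\mathit{off}]$.

A stub depends only on $\mathbf s$, $i$ and $n$. We assume that the new constants do not belong to the modules being composed. For a partial interpretation $I$ and a contract $C$ over its universe, $I^C$ denotes the saturated expansion of $I$ by $C$.

*Proposition 1* (*Meaning of a Stub*)
For any module $\mathbf F=(F,\mathcal I,\mathcal O')$ and any $I$ that interprets $\mathbf c(F)\cup\mathcal O'\cup\mathbf s$, we have $I^C\models\mathrm{SM}[\mathbf F\oplus\mathbf S_i]$ iff $I\models\mathrm{SM}[F;\mathcal O'\setminus\mathbf s]$ and $C$ charges no member of $\mathcal T_I(\mathbf F)$ to module $i$.

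### *4.3 Statement of the Theorem*

Two classes of sentences admit especially small contracts. A sentence is *universal* if it is a conjunction of universal closures of quantifier-free formulas. This covers disjunctive programs with choice rules and nested expressions.

A sentence is *nondisjunctive* if it is a conjunction of universal closures of implications $B\to H$ of the following form. The head $H$ is $A$ or $A\vee\neg A$ for an atomic formula $A$. The body $B$ is built from atomic formulas and negated formulas by $\wedge,\vee,\forall,\exists$.

*Theorem 3* (*Module Theorem without Joinability*)
Let $\mathbf F_1,\dots,\mathbf F_n$ be any first-order modules, and let $\mathbf s$ be an interface for them. Let $I_1,\dots,I_n$ be compatible $\mathbf c_i$-partial interpretations with $\mathbf c_i\supseteq\mathbf c(F_i)\cup\mathcal O_i\cup\mathbf s$, and let $I$ be their union. Then
$$I\models\mathrm{SM}[\mathbf F_1\oplus\dots\oplus\mathbf F_n]$$
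iff there is a contract $C$ such that
$$I_i^C\models\mathrm{SM}[\mathbf F_i\oplus\mathbf S_i]\qquad(i=1,\dots,n).$$
Moreover, let $N=|At_I(\mathbf s)|$. When these conditions hold, $C$ can be chosen well-founded and with any one of the following properties whose hypothesis is satisfied.

(a) In all cases, $C$ has at most $2^N+N$ gates.

(b) If the universe is countable, $C$ has countably many gates. If the universe is $\mathbb N$, then $C$ is also computable relative to $I$.

(c) If $N$ is infinite and all $F_i$ are universal, $C$ has at most $N$ gates.

(d) If all $F_i$ are nondisjunctive, $C$ has at most $2N+1$ gates.

Theorem 1 is the case of two joinable modules and $\mathbf s=\emptyset$. There are then no nonempty traces, so by Proposition 1 the local conditions become $I_i\models\mathrm{SM}[\mathbf F_i]$, whatever $C$ is.

Part (b) is the central claim. Over a countable universe the families $\mathcal T_I(\mathbf F_i)$ are analytic sets, and countable well-founded circuits describe Borel sets. Our proof adapts the tree proof of the separation theorems of Lusin and Novikov (Kechris 1995; see Moschovakis 2009 for the effective form). A contract is thus an interpolant between families of unfounded sets. It differs from the interpolants of Amir (2002) and Gabbay et al. (2011), which concern the consequences of a program. The contracts in part (d) are orderings of atoms, in the spirit of level mappings (Fages 1994).

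When the gates fit into an infinite universe, the second sort can be eliminated by coding tuples as elements, a device also used by Zhang and Zhang (2017).

*Theorem 4* (*One Binary Predicate Suffices*)
For every $\mathbf s$ and $n$ there are one-sorted modules $\mathbf S_1',\dots,\mathbf S_n'$, with outputs $\mathbf s\cup\{\mathit{on},\mathit{off},w\}$ and with a binary predicate $e$ as their only input, that have the following property. Let $\mathbf F_i$, $I_i$ and $I$ be as in Theorem 3, with one sort and an infinite universe $U$. Assume that $U$ is countable, or that all $F_i$ are universal, or that all $F_i$ are nondisjunctive. Then $I\models\mathrm{SM}[\mathbf F_1\oplus\dots\oplus\mathbf F_n]$ iff there is $E\subseteq U^2$ such that
$$I_i^E\models\mathrm{SM}[\mathbf F_i\oplus\mathbf S_i']\qquad(i=1,\dots,n),$$
where $I_i^E$ is the saturated expansion of $I_i$ that interprets $e$ as $E$.

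## 5 Example: Recursion and Disjunction across Modules

Suppose that two modules know different edges of a graph and define reachability together:
$$\begin{array}{ll}
F_1:& \mathit{reach}(x)\leftarrow\mathit{start}(x).\qquad \mathit{reach}(y)\leftarrow\mathit{reach}(x),\mathit{red}(x,y).\\
F_2:& \mathit{reach}(y)\leftarrow\mathit{reach}(x),\mathit{blue}(x,y).
\end{array}$$
Both have the output $\mathit{reach}$, which is also the interface. Over $\mathbb N$, let $\mathit{start}=\{0\}$ and $\mathit{reach}=\mathbb N$. Let red edges lead from $2m$ to $2m+1$, and blue edges from $2m+1$ to both $2m$ and $2m+2$. Even the ground rules form cycles through both modules.

Take gates $\mathit{neg}_m$ with the input $\mathit{reach}(m)$, and gates $\mathit{first}_m$ with the inputs $\mathit{neg}_m,\mathit{reach}(0),\dots,\mathit{reach}(m-1)$. Then $\mathit{first}_m$ is true on $Y$ iff $\mathit{reach}(m)$ is the first atom of $Y$. Let $\mathit{root}_1$ consist of the gates $\mathit{first}_m$ with $m$ zero or odd. The first atom of a nonempty set is supported from outside that set by the module to which the set is charged. By Proposition 1 both extended modules are stable, and by Theorem 3 so is the composition.

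If $\mathit{start}$ is made empty, then $F_1$ still derives the odd atoms from the even ones, and $F_2$ derives the even atoms from the odd ones. Dividing the atoms between the modules in this way would therefore give a wrong answer. Theorem 3 gives the right one: the set of all atoms is unfounded for both modules, and every contract charges it to one of them.

With disjunction, orderings are no longer enough. Let
$$F_1=\forall x(p(x)\vee q(x)),\qquad F_2=\forall x((p(x)\to q(x))\wedge(q(x)\to p(x))),$$
with outputs $p,q$, both identically true. Each atom belongs to an unfounded set of each module, so no contract that looks only at the first atom of a set can work. A contract that does work charges $Y$ to the first module iff $Y$ contains both $p(d)$ and $q(d)$ for some $d$.

## 6 Limits of Modular Composition

The first two results apply to every method that checks the modules separately, including methods that rewrite them and add private symbols.

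*Definition 6* (*Sufficient Signature*)
A finite set $\Delta$ of new predicate constants *suffices* for one-sorted modules $\mathbf F_1,\mathbf F_2$ on a universe $U$ if there are classes $\mathcal C_i$ of $(\mathbf c(F_i)\cup\mathcal O_i\cup\Delta)$-partial interpretations on $U$, closed under permutations of $U$, with the following property. For all compatible $(\mathbf c(F_i)\cup\mathcal O_i)$-partial interpretations $I_i$ on $U$, we have $I_1\cup I_2\models\mathrm{SM}[\mathbf F_1\oplus\mathbf F_2]$ iff some interpretation $D$ of $\Delta$ satisfies $I_1\cup D\in\mathcal C_1$ and $I_2\cup D\in\mathcal C_2$.

By Theorem 4, one binary predicate suffices for any two modules on a countably infinite universe. Its arity cannot be lowered.

*Proposition 2* (*Unary Predicates*)
There are two Horn modules with disjoint outputs for which no finite set of predicates of arity at most one suffices on any infinite universe.

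Over finite universes, the second sort cannot be eliminated.

*Proposition 3* (*Finite Universes*)
For every finite $\Delta$ there are two modules, with a single unary predicate as their only common constant, for which $\Delta$ does not suffice on any sufficiently large finite universe.

Finally, every choice of stubs must be able to express all Borel families. Let $U$ be countably infinite, and let $\mathbf s=\{p\}$ with $p$ unary. We say that modules $\mathbf L_1,\mathbf L_2$, each having $p$ among its outputs, *serve as stubs* if the following holds. Let $\mathbf F_1,\mathbf F_2$ have $p$ among their outputs and no other constant in common with each other or with $\mathbf L_1,\mathbf L_2$. Then, for compatible interpretations $I_i$ of their constants on $U$, we have $I_1\cup I_2\models\mathrm{SM}[\mathbf F_1\oplus\mathbf F_2]$ iff there are interpretations $J_i$ of the constants of $\mathbf L_i$ such that $I_1,I_2,J_1,J_2$ are compatible and $I_i\cup J_i\models\mathrm{SM}[\mathbf F_i\oplus\mathbf L_i]$ for $i=1,2$.

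When $p$ is identically true, we identify sets of $p$-atoms with points of the Cantor space $2^U$.

*Proposition 4* (*All Borel Families Are Needed*)
If $\mathbf L_1,\mathbf L_2$ serve as stubs, then every Borel family of nonempty subsets of $U$ equals $\mathcal T_J(\mathbf L_1)$ for some $J$ in which $p$ is identically true. Consequently, the sentence of $\mathbf L_1$ is not universal, and $\mathbf L_1$ has an output other than $p$.

## 7 Conclusion

The joinability condition of the first-order module theorem can be replaced by agreement on a contract. The resulting theorem applies to arbitrary modules and universes, and it contains the theorem by Babb and Lee as the case of an empty interface. Over countably infinite universes the contract is one binary predicate, and this arity is optimal.

A stable model may have many contracts, so the correspondence is not one-to-one. For arbitrary modules over finite universes our bound on contracts is exponential, and we claim no improvement in solving time. We leave open whether Theorem 4 extends to arbitrary sentences over uncountable universes.

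## Appendix A Proofs

### *A.1 Unfounded Sets and the Dependency Graph*

Fix $I$, and allow names for the elements of its universe in sentences. Write $X\Vdash G$ if $X$ is unfounded for $G$. For atomic $G$, this means that $G$ is true in $I$ and does not denote an atom of $X$. The relation $\Vdash$ commutes with $\wedge,\vee,\forall,\exists$. Also, $X\Vdash B\to H$ iff $I\models B\to H$, and $X\Vdash B$ implies $X\Vdash H$.

The following facts are immediate by induction on $G$.

- (U1) $\emptyset\Vdash G$ iff $I\models G$; and $X\Vdash G$ implies $I\models G$.
- (U2) If $G$ is negative on the predicates of the atoms in $X$, then $X\Vdash G$ iff $I\models G$.
- (U3) Whether $X\Vdash G$ depends only on the atoms of $X$ whose predicates occur in $G$.

The next lemma is the core of the splitting lemma of Ferraris et al. (2009); see also Harrison and Lifschitz (2016, Lemma 4). We prove it for the graph used here.

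*Lemma 2*
Let $Z\subseteq X\subseteq At_I(\mathbf p)$, and suppose that $\mathrm{DG}[F;\mathbf p]$ has no edge from a predicate of $Z$ to a predicate of $X\setminus Z$. If $X\Vdash F$, then $Z\Vdash F$.

*Proof*
Let $\mathbf q$ be the set of predicates of $X\setminus Z$. Call an occurrence in $G$ *active* if it lies in no subformula of $G$ that is negative on $\mathbf p$. We first prove two claims by simultaneous induction on $G$.

(i) If $\mathbf q$ has no active positive occurrence in $G$, then $Z\Vdash G$ implies $X\Vdash G$.

(ii) If $\mathbf q$ has no active nonpositive occurrence in $G$, then $X\Vdash G$ implies $Z\Vdash G$.

If $G$ is negative on $\mathbf p$, both claims follow from (U2). Otherwise, every occurrence that is active in an immediate subformula is active in $G$. For atomic $G$, claim (i) holds because the predicate of $G$ is not in $\mathbf q$, and (ii) holds because $Z\subseteq X$. The cases of $\wedge,\vee,\forall,\exists$ are direct. For $B\to H$, each claim follows from the other claim for $B$ and the same claim for $H$.

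We now show by induction that $X\Vdash G$ implies $Z\Vdash G$ for every instance $G$ of a strictly positive subformula of $F$. Only the case of a rule $B\to H$ needs an argument. Assume $X\Vdash B\to H$ and $Z\Vdash B$. By (U1), $I\models H$. If no predicate of $Z$ occurs strictly positively in $H$, then $Z\Vdash H$ by (U2). Otherwise, the assumption on edges shows that $\mathbf q$ has no active positive occurrence in $B$. Then $X\Vdash B$ by (i), so $X\Vdash H$, and $Z\Vdash H$ by the induction hypothesis. ∎

### *A.2 Proof of Theorem 2*

Let $F=F_1\wedge\dots\wedge F_n$. For a nonempty $X\subseteq At_I(\mathcal O)$, consider the components that contain a predicate of $X$. At least one of them has no edge to any of the others. Call it a *lowest* component of $X$.

*From right to left:* Assume (a) and (b). Then $I\models F$. Suppose that some nonempty $X\subseteq At_I(\mathcal O)$ is unfounded for $F$. By Lemma 2, we may replace $X$ by its intersection with $At_I(K)$ for a lowest component $K$.

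If $K$ satisfies (α) with owner $\mathbf F_i$, then $X\subseteq At_I(\mathcal O_i\setminus\mathbf s)$ and $X\Vdash F_i$, contrary to (a).

If $K$ satisfies (β), let $X_j=X\cap At_I(\mathcal O_j\cup\mathbf s)$. A predicate of $X\setminus X_j$ is an unshared output of another module, so it does not occur in $F_j$. By (U3), $X_j\Vdash F_j$ for every $j$. All the $X_j$ have the same trace. If this trace is nonempty, (b) fails. If it is empty, then some $X_j$ is a nonempty subset of $At_I(\mathcal O_j\setminus\mathbf s)$, and (a) fails.

*From left to right:* Assume $I\models\mathrm{SM}[F;\mathcal O]$, and suppose that (a) or (b) fails. Then there are sets $X_i\subseteq At_I(\mathcal O_i\cup\mathbf s)$, not all empty and all with the same trace, such that $X_i\Vdash F_i$. (If (a) fails, take all but one of them to be empty.)

Let $K$ be a lowest component of $\bigcup_iX_i$. Put $Z_i=X_i\cap At_I(K)$ and $Z=\bigcup_iZ_i$, so that $Z\neq\emptyset$. Since $\mathrm{DG}[F_i;\mathcal O]$ is a subgraph of $\mathrm{DG}[F;\mathcal O]$, Lemma 2 gives $Z_i\Vdash F_i$. We obtain a contradiction by showing that $Z\Vdash F$.

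If $K$ satisfies (α) with owner $\mathbf F_i$, then $Z=Z_i$. Each conjunctive term of $F$ is a conjunctive term of $F_i$ or is negative on $K$. So $Z\Vdash F$, using (U2) for the terms of the second kind.

If $K$ satisfies (β), consider an atom of $Z\setminus Z_j$. Its predicate is not in $\mathbf s$, because the traces agree. It is therefore an unshared output of another module, and does not occur in $F_j$. By (U3), $Z\Vdash F_j$ for every $j$. ∎

### *A.3 Proof of Lemma 1*

We use the alternating fixpoint construction (Van Gelder 1993). For a set $V$ of gates, let $\nu(V)$ be the set of gates with no input gate in $V$ and no input atom in $Y$. The operator $\nu$ is antitone, so $\nu^2$ has a least fixpoint $L$. Since $\nu(L)$ is also a fixpoint of $\nu^2$, we have $L\subseteq\nu(L)$.

Let $\mathit{On}=\nu(L)$, and let $\mathit{Off}$ be the complement of $L$. The first condition on labellings holds by the definition of $\nu$. The second holds because $L=\nu(\mathit{On})$. Every gate belongs to $\mathit{On}\cup\mathit{Off}$. So either some root is in $\mathit{On}$ or all roots are in $\mathit{Off}$, and $Y$ is charged to some module.

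Now let the contract be well-founded. Induction along $\mathit{wire}$ shows that, in any labelling, the gates in $\mathit{On}$ are true and those in $\mathit{Off}$ are false. Conversely, the true gates and the false gates form a labelling. The second claim follows. ∎

### *A.4 Proof of Proposition 1*

*Lemma 3*
An interpretation $J$ satisfies (2) iff it is saturated. In that case, no nonempty subset of $At_J(\mathbf v\cup\{w\})$ is unfounded for (2). Furthermore, $\mathcal T_J(\mathbf{Sat}[\varphi;\mathbf v])$ consists of the nonempty sets $Y\subseteq At_J(\mathbf s)$ such that $\varphi$ holds for some extents of $\mathbf v$ when the predicates $p^-$ describe $Y$.

*Proof*
Since $\mathit{Ch}$ is classically valid, the first two conjuncts of (2) say that $J$ is saturated. If $w$ is true, then by induction $J\models\psi^w$ for every instance $\psi$ of a subformula of $\varphi$. This proves the first claim.

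Let $J$ be saturated, and let $X\subseteq At_J(\mathbf s\cup\mathbf v\cup\{w\})$ have trace $Y$. Note that $X\Vdash\mathit{Ch}$ iff $Y=\emptyset$. Under $\Vdash$, the first conjunct of (2) thus says that $Y=\emptyset$ implies $w\notin X$. The second says that $w\notin X$ implies $X=\emptyset$. So a nonempty $X$ is unfounded for both iff $Y\ne\emptyset$ and $w\in X$. This proves the second claim.

Assume $w\in X$. Let the predicates $p^-$ describe $Y$, and interpret each $v\in\mathbf v$ as $\{\mathbf d: v(\mathbf d)\notin X\}$. We claim that $X\Vdash\psi^w$ iff $\psi$ is true under this reading. For atomic formulas the disjunct $w$ can be dropped, and $X\Vdash\neg\neg p(\mathbf d)\wedge(p(\mathbf d)\to w)$ iff $p(\mathbf d)\in Y$. For an implication $\psi$, the additional requirement $J\models\psi^w$ was shown above. The other cases are direct. As $X$ varies with $Y$ fixed, all extents of $\mathbf v$ are obtained. This proves the last claim. ∎

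*Proof of Proposition 1*
All shared predicates of $\mathbf F$ and $\mathbf S_i$ belong to $\mathbf s$, so $\mathbf s$ is an interface for this pair. Apply Theorem 2. By Lemma 3, the stub satisfies condition (a), and $\mathcal T_{I^C}(\mathbf S_i)$ is the family of nonempty sets charged to module $i$. ∎

### *A.5 Proof of Theorem 3*

Write $\mathcal T_i$ for $\mathcal T_I(\mathbf F_i)$, which equals $\mathcal T_{I_i}(\mathbf F_i)$. Call a contract *good* if, for every $i$, it charges no member of $\mathcal T_i$ to module $i$. By Theorem 2 and Proposition 1, it is enough to prove the following, assuming that $I$ satisfies all $F_i$: a good contract exists iff $\bigcap_i\mathcal T_i=\emptyset$, and in that case there are good well-founded contracts as in (a)–(d).

By Lemma 1, a member of $\bigcap_i\mathcal T_i$ is charged to some module. So a good contract can exist only if this intersection is empty. Assume from now on that it is empty.

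Below, $\mathit{neg}_a$ is a gate whose only input is the atom $a$. It is true on $Y$ iff $a\notin Y$. All the contracts that we construct are well-founded, so we use the second part of Lemma 1 throughout.

*Proof of (a):* For $P,Q\subseteq At_I(\mathbf s)$, let the gate $c_{P,Q}$ have as inputs the gates $\mathit{neg}_a$ for $a\in P$ and the atoms in $Q$. It is true on $Y$ iff $P\subseteq Y$ and $Q\cap Y=\emptyset$. Use the gates $c_{P,Q}$ in which $Q$ is the complement of $P$. For $i<n$, let $\mathit{root}_i$ consist of those that are true on no member of $\mathcal T_i$.

A nonempty $Y$ is then charged to module $i<n$ iff $Y\notin\mathcal T_i$. A member of $\mathcal T_n$ lies outside some $\mathcal T_i$ with $i<n$, so it is not charged to module $n$. The contract is good, and it has $2^N+N$ gates.

*Proof of (b):* If $N$ is finite, (a) gives a finite contract. Otherwise, identify the universe with $\mathbb N$. List all expressions $p(\mathbf d)$ with $p\in\mathbf s$, true or not, as $a_0,a_1,\dots$, effectively and without repetition.

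**Solutions.** Using new predicates $p^-$ for $p\in\mathcal O_i\cup\mathbf s$, form the conjunction of

- the sentences $\forall\mathbf x(p^-(\mathbf x)\to p(\mathbf x))$,
- the sentence $\bigvee_{p\in\mathbf s}\exists\mathbf x\,p^-(\mathbf x)$, and
- $F_i^*$, with the predicate variable for each $p$ read as $p(\mathbf x)\wedge\neg p^-(\mathbf x)$.

Let $\forall\mathbf x\,\theta_i(\mathbf x)$ be a Skolem normal form of this first-order sentence. The *cells* of module $i$ are the expressions $p^-(\mathbf d)$, which take truth values, and the expressions $f(\mathbf d)$ for Skolem functions $f$, which take values in $\mathbb N$. We identify $a_m=p(\mathbf d)$ with the cell $p^-(\mathbf d)$.

An *$i$-solution* is an assignment to all cells that, together with $I$, satisfies every instance $\theta_i(\mathbf d)$. Its *trace* is the set of the $a_m$ that it makes true. By construction, $\mathcal T_i$ is the set of traces of $i$-solutions.

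**Nodes.** Effectively enumerate the cells other than the $a_m$, and the instances of $\theta_i$. Below, "the first $m$" means all of them if there are fewer than $m$. A partial assignment *refutes* an instance if the instance can be evaluated using only assigned cells, and its value is false.

An *$i$-node of level $m$* is an assignment to $a_0,\dots,a_{m-1}$ and to the first $m$ other cells that refutes none of the first $m$ instances. Its *children* are the $i$-nodes of level $m+1$ that extend it.

The restriction of a solution to each level is a node. Conversely, the union of an infinite chain of nodes is a solution, because the evaluation of any instance uses only finitely many cells.

**Positions.** A *position* of level $m$ is a tuple $t=(t_1,\dots,t_n)$, where $t_i$ is an $i$-node of level $m$ and the nodes agree on every $a_j$ with $j<m-1$. It is *open* if they agree on every $a_j$ with $j<m$, and *terminal* otherwise. The only position $t^0$ of level $0$ is open. A *successor* of an open position $t$ is a tuple $t'$ in which each $t_i'$ is a child of $t_i$. Every successor is a position.

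There is no infinite sequence of positions in which each is followed by one of its successors. The componentwise unions of such a sequence would be $n$ solutions with the same trace, and this trace would belong to $\bigcap_i\mathcal T_i$. We may therefore argue by induction from successors to positions.

**Gates.** Besides the gates $\mathit{neg}_{a_m}$, the contract has a gate $g_i(t)$ for each position $t$ and each $i\le n$. It also has a gate $h_i(t,c)$ for each open $t$ and each child $c$ of $t_i$.

- If $t$ is terminal of level $m$, the only input of $g_i(t)$ is $a_{m-1}$ if $t_i$ makes $a_{m-1}$ true, and $\mathit{neg}_{a_{m-1}}$ otherwise.
- If $t$ is open, the inputs of $g_i(t)$ are all the gates $h_i(t,c)$. The inputs of $h_i(t,c)$ are the gates $g_i(t')$ for the successors $t'$ of $t$ with $t_i'=c$.

Let $\mathit{root}_i=\{g_i(t^0)\}$ for $i<n$. The contract is countable. It is well-founded because there is no infinite sequence of successors.

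For terminal $t$, the gate $g_i(t)$ is true on $Y$ iff $Y$ disagrees with $t_i$ on $a_{m-1}$. For open $t$, the gate $g_i(t)$ is false on $Y$ iff
$$\text{for some child } c \text{ of } t_i,\ \ g_i(t') \text{ is false on } Y \text{ for all successors } t' \text{ with } t_i'=c.\tag{3}$$

*Claim 1:* If $Y$ is the trace of an $i$-solution that extends $t_i$, then $g_i(t)$ is false on $Y$.

This is clear for terminal $t$. For open $t$, let $c$ be the restriction of the solution to the next level. By the induction hypothesis, $c$ witnesses (3).

*Claim 2:* For every $Y$ and $t$, at least one of $g_1(t),\dots,g_n(t)$ is true on $Y$.

If $t$ is terminal of level $m$, two of its nodes disagree on $a_{m-1}$, so one of them disagrees with $Y$. Suppose that $t$ is open and all $g_i(t)$ are false. For each $i$ choose a witness $c_i$ for (3). Then $t'=(c_1,\dots,c_n)$ is a successor for which all $g_i(t')$ are false, contrary to the induction hypothesis.

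If $Y\in\mathcal T_i$, then $g_i(t^0)$ is false on $Y$ by Claim 1. For $i<n$, this means that $Y$ is not charged to module $i$. For $i=n$, Claim 2 shows that some root is true, so $Y$ is not charged to module $n$. The contract is good.

Nodes, positions and gates are finite objects. Whether an assignment is a node can be decided from finitely many values of the functions and predicates of $I$. Hence the set of gates and the relations (1) are computable relative to $I$.

*Proof of (c):* Give families of sets of atoms the product topology. An instance of a quantifier-free formula involves finitely many atoms. So the subsets of $At_I(\mathcal O_i\cup\mathbf s)$ that are unfounded for $F_i$ form a closed, hence compact, family. Its image $\mathcal T_i\cup\{\emptyset\}$ under the continuous trace map is therefore closed.

Repeat the construction in (a), now with the gates $c_{P,Q}$ for all finite $P$ and $Q$. These gates describe the basic open sets. So it remains true that a nonempty $Y$ is charged to module $i<n$ iff $Y\notin\mathcal T_i$. The contract is good, and it has $N$ gates.

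*Proof of (d):* We first check that a union $X$ of unfounded sets $X_j$ of a nondisjunctive sentence is unfounded. Take an instance $B\to H$ of one of its implications, and assume $X\Vdash B$. By the form of $B$ and (U2), $X_j\Vdash B$ for all $j$, so $X_j\Vdash H$ for all $j$. By the form of $H$, it follows that $X\Vdash H$. Hence $\mathcal T_i\cup\{\emptyset\}$ is closed under unions.

We enumerate $At_I(\mathbf s)$ by transfinite recursion. Let $Z_\alpha$ be the set of atoms not chosen before stage $\alpha$. If it is nonempty, choose $i_\alpha$ with $Z_\alpha\notin\mathcal T_{i_\alpha}$. The union of the members of $\mathcal T_{i_\alpha}$ contained in $Z_\alpha$ is then a proper subset of $Z_\alpha$. Choose $b_\alpha\in Z_\alpha$ outside this union.

Let the gate $\mathit{first}_\alpha$ have as inputs $\mathit{neg}_{b_\alpha}$ and the atoms $b_\beta$ with $\beta<\alpha$. For $i<n$, let $\mathit{root}_i=\{\mathit{first}_\alpha:i_\alpha=i\}$. A nonempty set $Y$ whose first atom is $b_\alpha$ is charged only to module $i_\alpha$. Since $b_\alpha\in Y\subseteq Z_\alpha$, we have $Y\notin\mathcal T_{i_\alpha}$. The contract is good. It has $2N$ gates, and we add an isolated gate if $N=0$. ∎

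### *A.6 Proof of Theorem 4*

*Lemma 4*
For any finite list of arities there are first-order formulas $\delta_1,\dots,\delta_m$ of these arities, whose only constant is $e$, with the following property. Any relations $R_1,\dots,R_m$ of these arities on an infinite set $U$ are defined by $\delta_1,\dots,\delta_m$ in $(U,E)$ for some $E\subseteq U^2$.

*Proof*
First merge the relations. Let $R$ consist of the tuples $(y_0,\dots,y_m,\mathbf x)$, with $\mathbf x$ of the largest arity, such that for some $j$ the element $y_j$ is the only one among $y_1,\dots,y_m$ that differs from $y_0$, and $R_j$ holds of the initial segment of $\mathbf x$ of the appropriate length. Each $R_j$ is definable from $R$ by a fixed formula. So it is enough to define $R$.

There is an injection $c$ from the subsets $S\subseteq U$ of size one or two into $U$ such that $c(S)\notin S$. Indeed, divide $U$ into three parts of size $|U|$, fix an injection from these subsets into each part, and send $S$ to the first part that it does not meet.

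Let the off-diagonal part of $E$ be $\{(c(S),x):x\in S\}$. Then $z=c(\{x,y\})$ is expressed by
$$\forall u\,\big((u\ne z\wedge e(z,u))\leftrightarrow(u=x\vee u=y)\big).$$
So the injection $\langle x,y\rangle=c(\{c(\{x\}),c(\{x,y\})\})$ is definable by a fixed formula, and so is its iteration $\langle\mathbf z\rangle$ on tuples of a given length. These definitions do not depend on the diagonal of $E$. Put $(d,d)$ in $E$ iff $d=\langle\mathbf z\rangle$ for some $\mathbf z\in R$. Then $R(\mathbf z)$ is expressed by $e(\langle\mathbf z\rangle,\langle\mathbf z\rangle)$. ∎

*Proof of Theorem 4*
Obtain $\varphi_i'$ from $\varphi_i$ by treating gate variables as ordinary variables and replacing the predicates (1) with their definitions from Lemma 4. Let $\mathbf S_i'=\mathbf{Sat}[\varphi_i';\mathit{on},\mathit{off}]$.

Each $E\subseteq U^2$ defines a contract $C(E)$ whose set of gates is $U$. By Lemma 3, the nonempty traces of $\mathbf S'_i$ are the nonempty sets that $C(E)$ charges to module $i$. So the proof of Proposition 1 shows that $I_i^E\models\mathrm{SM}[\mathbf F_i\oplus\mathbf S_i']$ iff $I_i^{C(E)}\models\mathrm{SM}[\mathbf F_i\oplus\mathbf S_i]$. Theorem 3 now gives the implication from right to left.

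For the converse, Theorem 3 provides a well-founded contract with at most $|U|$ gates: use (a) if $N$ is finite, and (b), (c) or (d) otherwise. Adding isolated gates does not affect charging, so we may take the set of gates to be $U$. By Lemma 4, this contract is $C(E)$ for some $E$. ∎

### *A.7 Proof of Proposition 2*

Take the following modules, with outputs $p$ and $q$ respectively:
$$\begin{array}{ll}
F_1:&p(x)\leftarrow b_1(x).\qquad p(x)\leftarrow r_1(x,y),q(y).\\
F_2:&q(x)\leftarrow b_2(x).\qquad q(x)\leftarrow r_2(x,y),p(y).
\end{array}$$
Assume that $\mathbb N\subseteq U$. Interpret $p$ and $q$ as $U$, both $r_i$ as $\{(m+1,m):m\in\mathbb N\}$, and both $b_i$ as $U\setminus\{1,2,\dots\}$. Every atom of $p$ and $q$ is derivable, so $I_1\cup I_2$ is stable.

Suppose that $\Delta$ suffices and has only predicates of arity at most one. Let $D$ be a witness for $I_1,I_2$. There are positive integers $j<k$ of the same parity that satisfy the same unary predicates in $D$. The transposition of $j$ and $k$ preserves $D$, $p$, $q$ and $b_1$. So it maps $I_1$ to an interpretation $I_1'$ that is compatible with $I_2$ and satisfies $I_1'\cup D\in\mathcal C_1$. Hence $I_1'\cup I_2$ is stable.

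In $I_1'$, the only $y$ with $r_1(j,y)$ is $k-1$. For $j+2\le x\le k-2$, the only $y$ with $r_1(x,y)$ is still $x-1$. Therefore the nonempty set
$$\{p(j),\,q(j+1),\,p(j+2),\,\dots,\,p(k-2),\,q(k-1)\}$$
is unfounded for $F_1\wedge F_2$ in $I_1'\cup I_2$, a contradiction. ∎

### *A.8 Proof of Proposition 3*

We use the fooling set argument for set disjointness (Kushilevitz and Nisan 1997). Let $k\ge1$ bound the arities in $\Delta$, and let $\mathbf y$ be a list of $k+1$ variables. With $\mathbf s=\{p\}$, let $\mathbf F_i=\mathbf{Sat}[\psi_i;\emptyset]$, where each module has its own copy of $w$ and
$$\psi_i=\exists\mathbf y\big(\mathit{sel}_i(\mathbf y)\wedge\forall x(p^-(x)\leftrightarrow\mathit{mem}_i(\mathbf y,x))\big).$$

Let $|U|=m$, where $m>|\Delta|$ and $2^m>m^{k+1}$. Consider saturated interpretations in which $p$ is identically true. Interpret $\mathit{mem}_1$ and $\mathit{mem}_2$ by one fixed relation that associates distinct nonempty subsets of $U$ with the tuples in $U^{k+1}$. By Lemma 3 and Theorem 2, the composition is stable iff the extents of $\mathit{sel}_1$ and $\mathit{sel}_2$ are disjoint.

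Suppose that $\Delta$ suffices. For each $A\subseteq U^{k+1}$, choose a witness $D_A$ for the case in which $\mathit{sel}_1$ is $A$ and $\mathit{sel}_2$ is its complement. The number of interpretations of $\Delta$ is at most $2^{|\Delta|m^k}<2^{m^{k+1}}$. So $D_A=D_B$ for some $A\not\subseteq B$. This witness is also accepted by both classes when $\mathit{sel}_1$ is $A$ and $\mathit{sel}_2$ is the complement of $B$. These two extents intersect, a contradiction. ∎

### *A.9 Proof of Proposition 4*

Let $\mathcal B$ be a Borel family of nonempty subsets of $U$. The families computed by gates of countable well-founded contracts include $\{Y:d\notin Y\}$ for each $d$, and they are closed under complements and countable unions. So they include all Borel families. Hence some countable well-founded contract charges the members of $\mathcal B$ only to module 2, and all other sets only to module 1.

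Let $\mathbf F_i$ be a copy of $\mathbf S_i'$ in which all constants except $p$ are renamed apart. Let $I_i$ be saturated, with $p$ identically true and with its copy of $e$ coding this contract. By Lemma 3, $\mathcal T_{I_2}(\mathbf F_2)=\mathcal B$, and $\mathcal T_{I_1}(\mathbf F_1)$ consists of the other nonempty sets. By Theorem 2, $I_1\cup I_2$ is stable.

Take $J_1,J_2$ as in the definition of serving as stubs, and write $\mathcal B_i=\mathcal T_{J_i}(\mathbf L_i)$. Apply Theorem 2 to $\mathbf F_i$ and $\mathbf L_i$. It shows that each $\mathbf L_i$ satisfies condition (a) in $J_i$, that $\mathcal B_1\subseteq\mathcal B$, and that $\mathcal B_2\cap\mathcal B=\emptyset$.

Suppose that $Y\in\mathcal B\setminus\mathcal B_1$. Then $Y\notin\mathcal B_1\cup\mathcal B_2$. Replace each $\mathbf F_i$ by $\mathbf{Sat}[\forall x(p^-(x)\leftrightarrow r_i(x));\emptyset]$, with its own copy of $w$, in the saturated interpretation where $p$ is identically true and $r_i$ denotes $Y$. The only nonempty trace of either module is $Y$. By Theorem 2, both local conditions hold with the same $J_1,J_2$, but the composition is not stable. This contradiction shows that $\mathcal B_1=\mathcal B$.

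If the sentence of $\mathbf L_1$ were universal, then $\mathcal B_1\cup\{\emptyset\}$ would be closed, as in the proof of Theorem 3(c). This fails when $\mathcal B$ is the family of nonempty finite sets.

If $p$ were the only output of $\mathbf L_1$, then $\mathcal B_1$ would be defined by a first-order sentence over a countable structure, and so would have finite Borel rank. But there are Borel subsets of $2^U$ of infinite rank (Kechris 1995, Theorem 22.4), and they remain of infinite rank when the point $\emptyset$ is removed. ∎
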